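# Spectral Radii of Nested Truncations of a Circular Unitary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from an $n\times n$ circular unitary matrix, repeatedly delete the last row and column, and let $\rho_k$ be the spectral radius after $k$ deletions. By results of Jiang and Qi, Gui and Qi, and Miao and Qi, $\rho_k$ is asymptotically Gumbel when $k\to\infty$ and $n-k\to\infty$. Under these conditions, and with $k/\log n\to c\in[0,\infty]$, we find the joint limit of any fixed number of consecutive radii. They are independent in the limit if $c=0$ and completely dependent if $c=\infty$. For $0<c<\infty$ they form a max-stable sequence driven by random walks with asymmetric Laplace steps. The probability that one more deletion *increases* the spectral radius tends to an explicit function of $c$, which runs from $0$ to $1/2$. We also prove that the first increase occurs after about $\log n/\log\log n$ deletions: if $K_n$ is its time, then $\log n/K_n-\log\log n+2\log\log\log n+\log(2e)$ converges weakly to the Gumbel distribution.

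## 1 Introduction

Random matrices entered statistics through sample covariance matrices and physics through models of heavy nuclei, and their extreme eigenvalues matter in both fields. The largest eigenvalue of the Gaussian unitary ensemble follows the Tracy–Widom law in the limit (Tracy and Widom [20]). For the complex Ginibre ensemble, the spectral radius has a Gumbel limit (Rider [18]).

This paper concerns truncations of the circular unitary ensemble. They serve as models of open chaotic systems: each deleted row and column represents an open channel, and the spectral radius describes the state with the longest lifetime.

Let $\mathbf U$ be an $n\times n$ Haar unitary matrix. For $1\le k<n$, put $p=n-k$, let $\mathbf A_k$ be the upper left $p\times p$ block of $\mathbf U$, and let $\rho_k$ be its spectral radius. Życzkowski and Sommers [21] show that the eigenvalues of $\mathbf A_k$ have joint density proportional to
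$$\prod_{1\le i<j\le p}|z_i-z_j|^2\prod_{j=1}^p(1-|z_j|^2)^{k-1}I(|z_j|<1).\tag{1.1}$$

Jiang and Qi [13] and Gui and Qi [11] derive the limiting law of $\rho_k$ except when $k$ is of order between $\log n$ and $(\log n)^3$. Miao and Qi [17] close this gap. Ma and Meng [15] give a unified normalization and also treat the rightmost eigenvalue. The limit is Gumbel whenever $k\to\infty$ and $n-k\to\infty$, so the scale $\log n$ leaves no trace in it.

These theorems describe one value of $k$ at a time, but a single matrix $\mathbf U$ produces the whole sequence $\rho_1,\rho_2,\dots$. Does the spectral radius go down with every deletion? If not, when does it first go up, and how are consecutive radii related? For a Hermitian matrix, interlacing forces monotonicity. Here there is no interlacing, and (1.1) says nothing about two values of $k$ together.

We show that the first increase comes at $k\sim\log n/\log\log n$. We also show that the joint law of consecutive radii has a transition when $k$ is of order $\log n$, in the range treated by Miao and Qi [17].

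Nested minors of Hermitian random matrices have been studied extensively; see, e.g., Johansson and Nordenstam [14] and Bao et al. [1]. For non-Hermitian matrices with i.i.d. entries, Cipolloni, Erdős and Kolupaiev [4] obtain the joint Gaussian fluctuations of linear statistics of nested minors. The work closest to ours is Ma and Meng [16]. They prove that the spectral radius of a complex Ginibre matrix under the Ornstein–Uhlenbeck flow converges to the process of Brown and Resnick [3]. Their proof follows continuous eigenvalue paths by stochastic calculus. In our problem, when $k=O(\log n)$, a single deletion moves an extreme eigenvalue at least on the scale of the Gumbel fluctuations, and its displacement is not Gaussian. We know of no earlier result on the joint law of the spectral radii of nested truncations.

Section 2 states the results, and Section 3 contains the auxiliary lemmas and the proofs.

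## 2 Main Results

Let $k=k_n$. Our basic condition is
$$k\to\infty\quad\text{and}\quad p=n-k\to\infty.\tag{2.1}$$
We distinguish three cases:
$$k/\log n\to0;\tag{2.2}$$
$$k/\log n\to c\in(0,\infty);\tag{2.3}$$
$$k/\log n\to\infty.\tag{2.4}$$
Write $\Lambda(x)=\exp(-e^{-x})$. Theorem 1 collects the known results for a single truncation. Theorems 2 to 4 are new.

**Theorem 1** ([11, 13, 17]). *Under (2.1) there are constants $A_n$ and $B_n>0$ such that $(\rho_k-A_n)/B_n$ converges weakly to $\Lambda$. For fixed $k$, a multiple of $n^{1+1/k}(\rho_k-1)$ converges weakly to a reversed Weibull distribution.*

It is convenient to use one normalization for all $k$. Let $N_t$ be a Binomial$(n,t)$ random variable, and set
$$\mu_k(t)=\frac1tE(N_t-k)_+,\qquad X_k=-\log\mu_k(1-\rho_k^2).$$

**Remark 1.** The variable $X_k$ is an increasing function of $\rho_k$, and it converges weakly to $\Lambda$ under (2.1) by Lemma 3.4. Hence it differs from $(\rho_k-A_n)/B_n$ by $o_p(1)$, and Theorem 2 holds equally with the affine normalizations.

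For $0<\lambda<1$, let $\nu_\lambda$ be the asymmetric Laplace distribution with density
$$\frac{\lambda}{2b}\exp\Big(-x-\frac{|x|}{b}\Big),\quad x\in\mathbb R,\qquad\text{where } b=\sqrt{1-\lambda}.\tag{2.5}$$
Under (2.3), let $\lambda_*\in(0,1)$ solve
$$\tau(\lambda_*):=\lambda_*-1-\log\lambda_*=1/c.$$
Put $\lambda_*=0$ under (2.2) and $\lambda_*=1$ under (2.4).

**Theorem 2.** *Assume (2.1) and fix $m\ge1$.*

*(a) Under (2.2), $(X_k,\dots,X_{k+m})$ converges weakly to a vector of independent variables with distribution $\Lambda$.*

*(b) Under (2.3), $(X_k,\dots,X_{k+m})$ converges weakly to $(Z_0,\dots,Z_m)$, where*
$$Z_j=\max_{i\ge1}\{\Gamma_i+W_i(j)\}-j\log\lambda_*.$$
*Here $\{\Gamma_i\}$ is a Poisson process with intensity $e^{-x}dx$. The $W_i$ are random walks started at $0$ with step distribution $\nu_{\lambda_*}$, independent of each other and of $\{\Gamma_i\}$.*

*(c) Under (2.4), $X_{k+j}-X_k\to0$ in probability for $1\le j\le m$. Moreover,*
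$$n\Big(\frac{n\log(np/k)}{kp}\Big)^{1/4}(\rho_{k+1}^2-\rho_k^2)$$
*converges weakly to the Laplace distribution with density $\frac12e^{-|x|}$.*

**Theorem 3.** *Assume that $k\ge1$, $n-k\to\infty$, and one of (2.2)–(2.4) holds. Then*
$$\lim_{n\to\infty}P(\rho_{k+1}>\rho_k)=\frac{1-\sqrt{1-\lambda_*}}{2-\sqrt{1-\lambda_*}}.$$

For example, the limit is about $0.076$ when $k\sim\log n$. Although it is zero under (2.2), the first increase already takes place in that range. Define
$$K_n=\min\{k\ge1:\rho_{k+1}>\rho_k\},\qquad a_n=\log\log n-2\log\log\log n-\log(2e),$$
with $K_n=n$ if there is no such $k$.

**Theorem 4.** *For each $x\in\mathbb R$, the number of integers $1\le k<\log n/(a_n+x)$ with $\rho_{k+1}>\rho_k$ converges weakly to a Poisson variable with mean $e^{-x}$. In particular,*
$$\frac{\log n}{K_n}-a_n\xrightarrow{d}\Lambda,$$
*and $K_n\log\log n/\log n\to1$ in probability.*

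**Remark 2.** The sequence $(Z_j)$ is stationary and max-stable. It is a discrete-time member of the Lévy–Brown–Resnick family studied by Stoev [19] and Engelke and Kabluchko [8]. Theorem 2 does not cover bounded $k$ or a number of steps $m$ that grows with $n$.

**Remark 3.** The proofs of Theorem 1 represent the moduli of the eigenvalues by independent variables. That representation does not couple different truncations, so we work with eigenvectors as well.

We first show that a typical extreme eigenvalue of $\mathbf A_k$ gives rise to a nearby eigenvalue of $\mathbf A_{k+1}$, with a displacement governed by its condition number. A link of this kind between shifts of resonance widths and non-orthogonal eigenvectors appears in Fyodorov and Savin [10]. We control the condition number by a product formula of the type found by Bourgade and Dubach [2] and Dubach [5, 6]. Ma and Meng [16] use the Ginibre version for the same purpose.

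It remains to exclude extreme eigenvalues of $\mathbf A_{k+1}$ of any other origin. We do this by counting: the eigenvalues we construct already exhaust the known mean number. The error is small even relative to the probability of an increase, which is what Theorem 4 requires.

## 3 Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio is bounded away from $0$ and $\infty$. Point processes on the line are regarded as processes on $(-\infty,\infty]$ with the vague topology.

By unitary invariance, we may generate the matrices as follows. Start with $\mathcal H_0=\mathbb C^n$. Given the past, let $\mathbf g_k$ be a standard complex Gaussian vector in $\mathcal H_k$, and put $\mathcal H_{k+1}=\mathcal H_k\cap\mathbf g_k^\perp$. Take $\mathbf A_k$ to be the compression of $\mathbf U$ to $\mathcal H_k$. Let $\mathcal F_k$ be generated by $\mathbf U,\mathbf g_0,\dots,\mathbf g_{k-1}$ and any auxiliary randomness used before $\mathbf g_k$ is drawn.

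List the eigenvalues $z_1,\dots,z_p$ of $\mathbf A_k$ in uniformly random order. We call $1-|z|^2$ the *width* of $z$, and write $t_j=1-|z_j|^2$. By (1.1), the eigenvalues form a rotation invariant determinantal process whose kernel is a projection of rank $p$. The set of widths has the law of $\{\eta_1,\dots,\eta_p\}$, where the $\eta_i$ are independent Beta$(k,i)$ variables; see [13] or [12, Theorem 4.7.1].

Consider Bernoulli trials with success probability $t$. Then $tP(\eta_i\le t)$ is the probability that trial $k+i$ is a success preceded by at least $k$ others. The density of $\eta_i$ at $t$ is $k/t^2$ times the probability that this trial is the $(k+1)$th success. Summing over $i$ gives
$$E\#\{j:t_j\le t\}=\mu_k(t),\qquad \mu_k'(t)=\frac{k}{t^2}P(N_t>k).\tag{3.1}$$
Let $\theta_k$ be the solution of $\mu_k(\theta_k)=1$.

To each $0<t<k/n$ we attach the parameters
$$w=1-t,\quad \lambda=\frac{pt}{kw}\in(0,1),\quad \sigma^2=\frac{\lambda}{1-\lambda},\quad \kappa=k-nt,\quad \Delta=\frac{\kappa^2}{kw},$$
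written $\lambda(t)$, $\sigma(t)$, etc. when necessary. They satisfy
$$\kappa=kw(1-\lambda)=\frac{pt}{\sigma^2},\quad \Delta=\kappa(1-\lambda),\quad nw=p+\kappa,\quad \frac{nt}{k}=\lambda\Big(1+\frac\kappa p\Big).\tag{3.2}$$

**Lemma 3.1** (Freedman [9]; Durrett and Resnick [7]). *For each $n$, let $(\mathcal F_{nk})_k$ be a filtration, let $\mathcal E_{nk}\in\mathcal F_{n,k+1}$ be finitely many events, and put $q_{nk}=P(\mathcal E_{nk}\mid\mathcal F_{nk})$. If $\sum_kq_{nk}\to a\in(0,\infty)$ and $\max_kq_{nk}\to0$ in probability, then $\sum_kI(\mathcal E_{nk})$ converges weakly to a Poisson variable with mean $a$.*

**Lemma 3.2.** *For $1\le k\le n-2$ and $0<t<k/n$,*
$$\mu_{k+1}(t)\le\lambda\mu_k(t),\qquad \mu_k(t)\le\frac p\kappa P(N_t\ge k),\qquad P(N_t\ge k)\le\frac1\Delta.\tag{3.3}$$
*If $\kappa\le p$ and $\Delta$ is large, then, up to factors $1+O(1/\Delta)$,*
$$\mu_k(t)=\frac p\Delta P(N_t=k),\qquad \frac{\mu_k'(t)}{\mu_k(t)}=\frac{p}{w\sigma^2},\qquad \frac{\mu_{k+1}(t)}{\mu_k(t)}=\lambda.\tag{3.4}$$

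*Proof.* Put $\pi_j=P(N_t=k+j)$. Then
$$t\mu_k(t)=\sum_{j\ge1}j\pi_j,\qquad t\mu_{k+1}(t)=\sum_{j\ge1}j\pi_{j+1},\qquad t^2\mu_k'(t)=k\sum_{j\ge1}\pi_j.$$
For $1\le j\le p$,
$$\frac{\pi_j}{\pi_{j-1}}=\lambda\,\frac{1-(j-1)/p}{1+j/k}\le\lambda.$$
This gives the first inequality in (3.3). It also gives $P(N_t\ge k+j)\le\lambda^jP(N_t\ge k)$, and summing over $j\ge1$ yields the second. The third is Chebyshev's inequality.

If $\kappa\le p$, then $1/p+1/k\le2/(kw)$. Hence, for all $j\ge1$,
$$1-\frac{2j^2}{kw}\le\frac{\pi_j}{\pi_0\lambda^j}\le1.$$
Replacing $\pi_j$ by $\pi_0\lambda^j$ therefore changes each of the three sums by a relative error $O(1/(kw(1-\lambda)^2))=O(1/\Delta)$. Summing the geometric series gives (3.4). ∎

**Lemma 3.3.** *Assume (2.1), and let $t$ depend on $n$ in such a way that $\log\mu_k(t)=O(1)$. Then $t<k/n$ for large $n$, $\Delta\to\infty$ and $\kappa=o(p)$. If $k=O(\log n)$, then*
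$$k\tau(\lambda)=\log n+O(\log k).\tag{3.5}$$
*Under (2.4),*
$$(1-\lambda)^2\sim\frac{n\log(np/k)}{kp}\to0.\tag{3.6}$$

*Proof.* Put $v=kp/n$, so that $v\to\infty$. Fix $M>0$ and choose $t'$ with $\kappa(t')=M\sqrt v$. By the central limit theorem,
$$\mu_k(t')\ge\sqrt v\,P(N_{t'}\ge k+\sqrt v)\to\infty.$$
Thus $t<t'$ for large $n$. Since $\Delta=n\kappa^2/(k(p+\kappa))$ increases with $\kappa$ and $\Delta(t')\to M^2$, we get $\Delta\to\infty$. Now (3.3) gives $\kappa=O(p/\Delta)=o(p)$.

If $k=O(\log n)$, Stirling's formula gives $P(N_t=k)\sim(2\pi k)^{-1/2}e^{-k\tau(\lambda)}$. As $1\le\Delta\le k$, (3.5) follows from (3.4).

Under (2.4), combine (3.3) with the Chernoff bound $P(N_t\ge k)\le e^{-\kappa^2/(2k)}$. This gives $\kappa^2=O(k\log n)$, so $\kappa=o(k)$ and $1-\lambda\le\kappa/k+\kappa/p\to0$. By Stirling's formula,
$$P(N_t=k)\sim(2\pi v)^{-1/2}(1-\kappa/k)^k(1+\kappa/p)^p=v^{-1/2}e^{-(1+o(1))\Delta/2}.$$
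Hence (3.4) yields $\Delta\sim\log(p^2/v)=\log(np/k)$. Finally, $(1-\lambda)^2=\Delta/(kw)\sim\Delta/v$. ∎

Let $\Pi_k$ be the point process $\{-\log\mu_k(t_j):1\le j\le p\}$. Its largest point is $X_k$. By (3.1), its intensity is $e^{-x}dx$ on $(-\log p,\infty)$.

**Lemma 3.4.** *For all $k$ and $x$, $P(X_k\le x)\le\Lambda(x)$. Under (2.1), $\Pi_k$ converges weakly to the Poisson process with intensity $e^{-x}dx$.*

*Proof.* We may assume $x>-\log p$. Let $\mu_k(t)=e^{-x}$. Then $P(X_k\le x)=\prod_i(1-P(\eta_i\le t))\le\Lambda(x)$. Under (2.1),
$$\max_iP(\eta_i\le t)\le P(N_t\ge k)\le1/\Delta\to0.$$
The Poisson limit theorem for independent points completes the proof. ∎

**Lemma 3.5.** *If $u=(\log n)/k$ exceeds an absolute constant, then $P(\rho_{k+1}>\rho_k)\le Cu^2e^{-u}$.*

*Proof.* Put $y=2eue^{-u}\le1/4$ and $s=(k+1)y/n\le k/(2n)$. Then
$$\mu_k(s)\ge\binom n{k+1}s^k(1-s)^n\ge\frac{n}{k+1}y^ke^{-k}\ge n\Big(\frac y{2e}\Big)^k=u^k\ge u.$$
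So $\mu_k(t)=u$ for some $t\le s$, and $\lambda(t)\le nt/k\le2y$. If $\rho_{k+1}>\rho_k$, then either $\mathbf A_k$ has no width in $[0,t]$ or $\mathbf A_{k+1}$ has one. By Lemma 3.4 and (3.3), the probability is at most $e^{-u}+2yu$. ∎

We now turn to the eigenvectors. Write $\mathbf A_k$ in an orthonormal basis in which it is upper triangular with diagonal $z_1,\dots,z_p$, choosing the phases of the basis vectors uniformly:
$$\mathbf T=\begin{pmatrix}z_1&\mathbf u^*\\0&\widetilde{\mathbf T}\end{pmatrix},\qquad \mathbf R(z)=(z-\widetilde{\mathbf T})^{-1},\qquad \sigma_1=\|\mathbf u^*\mathbf R(z_1)\|.$$
The row vector $(1,\mathbf u^*\mathbf R(z_1))$ is a left eigenvector, so $1+\sigma_1^2$ is the squared condition number of $z_1$. For $k\ge p$, formula (3.7) below is Theorem 3.5 of Dubach [5].

**Lemma 3.6.** *Let $k\ge2$ and condition on $z_1,\dots,z_p$. Then*
$$1+\sigma_1^2=\prod_{j\ge2}\Big(1+\beta_j\frac{t_1t_j}{|z_1-z_j|^2}\Big)\tag{3.7}$$
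*with independent* Beta$(1,k-1)$ *variables $\beta_j$. For $z\notin\{z_2,\dots,z_p\}$, put $s=1-|z|^2$, $y_j=t_j/|z-z_j|^2$, $Y=\sum_{j\ge2}y_j$ and $Q=\exp(s_+Y/k)$. Then the conditional expectations satisfy*
$$E\|\mathbf u^*\mathbf R(z)\|^2\le\frac{t_1QY}k,\qquad E\|\mathbf R(z)\|_{HS}^2\le\sum_{j\ge2}\frac1{|z-z_j|^2}+\frac{QY^2}k.\tag{3.8}$$

*Proof.* We use the intermediate step in the derivation of (1.1) in [21]. The first $p$ columns of $\mathbf U$ form a matrix $\mathbf X$ whose law is proportional to $\delta_0(\mathbf X^*\mathbf X-\mathbf I)\,d\mathbf X$, where $\delta_0$ is the Dirac function. The Schur decomposition of the upper block has Jacobian $\prod_{i<j}|z_i-z_j|^2$. It turns $\mathbf X$ into a matrix with upper block $\mathbf T$ and orthonormal columns
$$\mathbf c_j=z_j\mathbf e_j+\mathbf c_j',\qquad \mathbf c_j'\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{j-1},\mathbf e_{p+1},\dots,\mathbf e_n).$$
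This span contains $\mathbf c_1,\dots,\mathbf c_{j-1}$. Their orthogonal complement $\mathcal V_j$ in it has dimension $k$. The constraints on column $j$ give the uniform measure on the sphere of radius $\sqrt{t_j}$ in $\mathcal V_j$. Its total mass is a constant times $t_j^{k-1}$, whatever the earlier columns are. Hence, given all the eigenvalues and the earlier columns, $\mathbf c_j'$ is uniform on that sphere.

Fix $i$. Let $\mathbf x$ be the row vector with $x_l=0$ for $l<i$, $x_i=1$, and $(\mathbf x\mathbf T)_j=zx_j$ for $j>i$. Thus $(z-z_j)x_j=\sum_{l<j}x_lT_{lj}$ for $j>i$. Put
$$M_j=\sum_{l\le j}\big(|x_l|^2-|(\mathbf x\mathbf T)_l|^2\big).$$
Then $M_i=t_i$, and $M_{j-1}$ is the squared norm of the projection of $(x_1,\dots,x_{j-1},0,\dots,0)^*$ onto $\mathcal V_j$. It follows that, for $j>i$,
$$|x_j|^2=y_j\beta_jM_{j-1},\qquad M_j=M_{j-1}+s|x_j|^2=M_{j-1}(1+sy_j\beta_j),$$
with independent Beta$(1,k-1)$ variables $\beta_j$. Since $E\beta_j=1/k$, we get $E|x_j|^2\le t_iy_jQ/k$.

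For $i=1$ we have $\mathbf x=(1,\mathbf u^*\mathbf R(z))$. For $i\ge2$, the vectors $(x_2,\dots,x_p)/(z-z_i)$ are the rows of $\mathbf R(z)$. This proves (3.8). For $i=1$ and $z=z_1$ we have $M_p=t_1\|\mathbf x\|^2$, which is (3.7). ∎

Write $\mathbf g_k=(\gamma,\tilde{\mathbf g})$ in the same basis, and set
$$D(z)=\tilde{\mathbf g}^*\mathbf R(z)\tilde{\mathbf g},\qquad H(z)=\mathbf u^*\mathbf R(z)\tilde{\mathbf g},\qquad \gamma'=H(z_1)/\sigma_1.$$
Given $\mathcal F_k$, the variables $\gamma$ and $\gamma'$ are independent standard complex Gaussians. By Cramer's rule,
$$\|\mathbf g_k\|^2\det(z-\mathbf A_{k+1})=\det(z-\widetilde{\mathbf T})\big\{(z-z_1)D(z)+|\gamma|^2+\bar\gamma H(z)\big\}.\tag{3.9}$$

Suppose $t_1<k/n$. Evaluate the parameters at $t=t_1$, and put $\delta=\kappa/(4n\sqrt w)$. We call $z_1$ *regular* if the following hold:

1. No other eigenvalue lies within distance $\delta$ of $z_1$.
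2. $|\sigma_1/\sigma-1|\le\Delta^{-1/4}$.
3. For all $z=z_1(1+\zeta/p)$ with $|\zeta|\le\sqrt\kappa$,
$$|z_1D(z)/p-1|\le\Delta^{-1/4},\qquad |H(z)-H(z_1)|\le\sigma\Delta^{-1/4}.$$

These conditions do not involve $\gamma$. By placing $z_i$ first in the triangular form, we define regularity and $\sigma_i,\gamma_i,\gamma_i'$ for every eigenvalue $z_i$.

**Lemma 3.7.** *If $t_1<k/n$ and $\kappa\le p$, then $P(z_1\text{ is not regular}\mid z_1)\le C\Delta^{-1/2}$.*

*Proof.* We may assume that $\Delta$ is large. Note that $k\ge\kappa\ge\Delta$. Let $P_1$ and $E_1$ denote conditioning on $z_1$, and let $\varrho$ be the unconditional mean measure of the eigenvalues.

If $K$ is the correlation kernel, then under $P_1$ the other eigenvalues are determinantal with the projection kernel $K(x,y)-K(x,z_1)K(z_1,y)/K(z_1,z_1)$. Their mean measure is $\varrho$ minus a probability measure, and the variance of $\sum_{j\ge2}f(z_j)$ is at most $\int|f|^2d\varrho$. Therefore
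$$E_1\Big|\sum_{j\ge2}f(z_j)-\int f\,d\varrho\Big|^2\le\int|f|^2d\varrho+\|f\|_\infty^2.\tag{3.10}$$

*Step 1: geometry.* Put $d=\kappa/(2n)=2\delta\sqrt w$ and $r(z)=\max(|z-z_1|,\delta)$. From (3.2) and $\kappa\le p$,
$$d\le\frac w4,\qquad \frac k{2n}\le t+d\le\frac kn,\qquad \frac{nt}k\le2\lambda,\qquad \frac{\sqrt w}{p\delta}\le\frac8\kappa.$$
Call a point *outer* if its width is at most $t+d$, and *inner* otherwise. By (3.3), the outer points have $\varrho$-mass at most $8p/(\kappa\Delta)$.

On the circle of points of width $s>t+d$, we have $|z-z_1|\ge(s-t)/(2\sqrt w)>\delta$, and the average of $r^{-2}$ is $1/(s-t)$. On an outer circle, $|z-z_1|\ge C^{-1}\sqrt w\,|\arg(z/z_1)|$. There the average of $r^{-2}$ is at most $C/d$, and the fraction of the circle within distance $\delta$ of $z_1$ is at most $C\delta/\sqrt w\le C\kappa/p$. In particular, condition 1 fails with probability at most $C/\Delta$.

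*Step 2: three linear statistics.* Let $S_i=\sum_{j\ge2}f_i(z_j)$, where
$$f_0(z)=\frac{w}{p^2r(z)^2},\qquad f_1(z)=\frac{z_1\overline{(z_1-z)}}{p\,r(z)^2},\qquad f_2(z)=\frac{t(1-|z|^2)}{k\,r(z)^2}.$$
Put $\Sigma=-\log(1-\lambda)$. We claim that
$$E_1S_0^2\le\frac C{\kappa^2},\qquad E_1|S_1-1|^2\le\frac C\kappa,\qquad E_1|S_2-\Sigma|^2\le\frac{C\lambda^2}\Delta.\tag{3.11}$$

By Step 1, $f_0\le64/\kappa^2$ and $\int f_0\,d\varrho\le Cw/(pd)\le C/\kappa$. So the first bound follows from (3.10).

Next, $|f_1|^2\le f_0$, and $pf_1(z)/z_1$ is the average of $1/(y-z)$ over the disc $|y-z_1|\le\delta$. Rotation invariance gives $\int(y-z)^{-1}\varrho(dz)=\varrho(|z|<|y|)/y$. Every such $y$ is outer, and the average of $1/y$ is $1/z_1$. Hence $\int f_1\,d\varrho=1+O(1/(\kappa\Delta))$, and the second bound follows.

For $f_2$, Step 1 gives
$$\|f_2\|_\infty\le\frac{t(t+d)}{k\delta^2}\le\frac{C\lambda}\Delta,\qquad \int_{\rm outer}f_2\,d\varrho\le\frac{Ct(t+d)}{kd}\cdot\frac p{\kappa\Delta}\le\frac{C\lambda}{\Delta^2}.$$
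Since $\mu_k'(s)\le k/s^2$, we also have
$$\int f_2^2\,d\varrho\le\frac{C\lambda^2}{\Delta^3}+\frac{4t^2w}k\int_{t+d}^1\frac{ds}{(s-t)^3}\le\frac{C\lambda^2}\Delta.\tag{3.12}$$
Let $\eta$ be a Beta$(k+1,p)$ variable, so that $P(N_s>k)=P(\eta\le s)$. By (3.1),
$$\int_{\rm inner}f_2\,d\varrho=\int_{t+d}^1\frac{tP(\eta\le s)}{s(s-t)}\,ds=E\Phi(\max(\eta,t+d)),\qquad \Phi(y)=\log\frac{wy}{y-t}.$$
Here $\Phi(k/n)=\Sigma$, and $|\Phi'|\le8\lambda n/\kappa$ on $[t+d,1]$. The mean and variance of $\eta$ give $E|\eta-k/n|\le C\sqrt{kw}/n$. Thus $\int f_2\,d\varrho=\Sigma+O(\lambda\Delta^{-1/2})$, and (3.11) is proved.

Let $\Omega$ be the event that condition 1 holds and $S_2\le\Sigma+\lambda$. It depends only on the eigenvalues, and $P_1(\Omega^c)\le C/\Delta$.

*Step 3: condition 2.* On $\Omega$, (3.7) gives
$$\log(1+\sigma_1^2)=S_2+\sum_{j\ge2}(k\beta_j-1)f_2(z_j)+O\Big(\sum_{j\ge2}(k\beta_j)^2f_2(z_j)^2\Big).$$
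We have $E(k\beta_j)=1$ and $E(k\beta_j)^2\le2$. By (3.12), the second moment of the first sum and the mean of the second sum are at most $C\lambda^2/\Delta$. So, outside an event of probability $C\Delta^{-1/2}$,
$$|\log(1+\sigma_1^2)-\Sigma|\le\tfrac12\lambda\Delta^{-1/4}.$$
Since $e^\Sigma=1+\sigma^2=\sigma^2/\lambda$, this implies condition 2.

*Step 4: condition 3.* Work on $\Omega$, and apply Lemma 3.6 with $|z-z_1|\le\delta/4$. Then $s\le t+d$ and $Y\le\frac{16}9kS_2/t$. Also $S_2\le2\sigma^2$ and $d/t\le1/(2\sigma^2)$. Consequently
$$Q\le C(1-\lambda)^{-16/9},\qquad S_2\le C\lambda(1-\lambda)^{-1/9}.$$
Given $\mathbf T$, the second moments of $H(z)$ and $D(z)-\operatorname{tr}\mathbf R(z)$ are $\|\mathbf u^*\mathbf R(z)\|^2$ and $\|\mathbf R(z)\|_{HS}^2$. Hence (3.8) yields
$$E_1\big[|H(z)|^2;\Omega\big]\le\frac{C\lambda}{(1-\lambda)^2}=\frac{C\sigma^2\kappa}\Delta,$$
$$\frac w{p^2}E_1\big[|D(z)-\operatorname{tr}\mathbf R(z)|^2;\Omega\big]\le2E_1S_0+\frac{Cwk\lambda^2}{p^2t^2(1-\lambda)^2}\le\frac C\Delta.$$
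The disc in condition 3 has radius at most $8\delta/\sqrt\kappa$. Apply Cauchy's formula on the circle $|z-z_1|=\delta/4$. With suprema taken over the smaller disc, we obtain
$$E_1\big[\sup|H-H(z_1)|^2;\Omega\big]\le\frac{C\sigma^2}\Delta,\qquad \frac w{p^2}E_1\big[\sup|D-\operatorname{tr}\mathbf R|^2;\Omega\big]\le\frac C\Delta.$$
On the same disc,
$$|z_1\operatorname{tr}\mathbf R(z)/p-1|\le|S_1-1|+2\sqrt\kappa\,S_0,$$
and the right side has second moment at most $C/\kappa$ by (3.11). Chebyshev's inequality completes the proof. ∎

**Lemma 3.8.** *Suppose that $z_1$ is regular, $\kappa\le p$, $\Delta$ exceeds an absolute constant, and*
$$G:=|\gamma|^2+\sigma|\gamma|(1+|\gamma'|)\le\sqrt\kappa/5.$$
*Then $\mathbf A_{k+1}$ has exactly one eigenvalue $z_1(1+\zeta/p)$ with $|\zeta|<\sqrt\kappa$, which we call the child of $z_1$. It satisfies*
$$\zeta=-|\gamma|^2-\sigma\bar\gamma\gamma'+O(\Delta^{-1/4}G).\tag{3.13}$$
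*Different eigenvalues have different children.*

*Proof.* The expression in braces in (3.9) is $\zeta z_1D/p+(|\gamma|^2+\bar\gamma H)$. On $|\zeta|=\sqrt\kappa$, the first term has modulus at least $\sqrt\kappa/2$, and the second at most $2G$. Rouché's theorem gives exactly one zero, and conditions 2 and 3 give (3.13). The child is within distance $8\delta/\sqrt\kappa<\delta/2$ of $z_1$. By condition 1, $z_1$ is therefore the unique nearest eigenvalue of $\mathbf A_k$ to its child. ∎

**Lemma 3.9.** *Let $\gamma,\gamma'$ be independent standard complex Gaussians, and let $\sigma^2=\lambda/(1-\lambda)$ with $0<\lambda<1$. Put*
$$\chi=\gamma/\sigma,\qquad \xi=-2|\chi|^2-2\operatorname{Re}(\bar\chi\gamma').$$
*Then $\xi$ has distribution $\nu_\lambda$, and*
$$Ee^\xi=\lambda,\qquad E(e^\xi\mid\gamma')\le\lambda e^{|\gamma'|^2/2}.\tag{3.14}$$
*Under $d\hat P=\lambda^{-1}e^\xi dP$, the variables $\chi$ and $\chi+\gamma'$ are independent centered complex Gaussians with variances $1-\lambda$ and $1$.*

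*Proof.* The density of $(\chi,\gamma')$, multiplied by $e^\xi$, equals
$$\sigma^2\pi^{-2}\exp\{-(1+\sigma^2)|\chi|^2-|\chi+\gamma'|^2\}.$$
This gives $Ee^\xi=\lambda$ and the description of $\hat P$. Under $\hat P$, the variable $\xi=-2\operatorname{Re}(\bar\chi(\chi+\gamma'))$ has characteristic function $y\mapsto(1+(1-\lambda)y^2)^{-1}$. So it has density $e^{-|x|/b}/(2b)$ under $\hat P$, and density (2.5) under $P$. Finally,
$$E(e^\xi\mid\gamma')=\frac{\sigma^2}{2+\sigma^2}\exp\Big(\frac{|\gamma'|^2}{2+\sigma^2}\Big)\le\lambda e^{|\gamma'|^2/2}.\qquad∎$$

The same number $\lambda$ appears in (3.14) and in the last relation of (3.4). The next lemma rests on this agreement.

**Lemma 3.10.** *Assume $k\to\infty$ and $k=O(\log n)$. Let $t=\theta_k$ or $t=\theta_{k+1}$, and put $\lambda=\lambda(t)$ and $\mu=\mu_k(t)$. Define the height of $z$ by*
$$h(z)=\log\mu-\log\mu_k(1-|z|^2),$$
*and write $h_i=h(z_i)$, $y_0=-\frac1{10}\log k$ and $\varepsilon=k^{-1/5}$.*

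*(i) Uniformly for $|h(z)|\le k^{1/3}$,*
$$\mu_{k+1}(1-|z|^2)=\lambda\mu e^{-h(z)}(1+O(k^{-1/2})).$$

*(ii) On an extension of the probability space there are i.i.d. variables $\xi_1,\dots,\xi_p$ with distribution $\nu_\lambda$, independent of $\mathcal F_k$, with the following property. Outside an event of probability $o(\lambda\mu)$, the heights above $y_0$ of the eigenvalues of $\mathbf A_{k+1}$ can be matched bijectively with the numbers $h_i+\xi_i$ above $y_0$, and matched numbers differ by at most $\varepsilon$.*

*Proof. Step 1: scales.* Apply (3.5) to $k$ or to $k+1$. Replacing $k$ by $k+1$ changes $\lambda(t)$ by a factor $1+O(1/k)$. So in both cases $\lambda$ is bounded away from $1$ and $\lambda=n^{-o(1)}$. We have $\mu=1$ if $t=\theta_k$, and $\lambda\mu\to1$ by (3.4) if $t=\theta_{k+1}$. Thus $\mu=n^{o(1)}$.

For $|s/t-1|\le k^{-1/2}$, the ratios $\lambda(s)/\lambda$ and $\sigma(s)/\sigma$ are $1+O(k^{-1/2})$, and $\kappa(s)\asymp\Delta(s)\asymp k$. By (3.4),
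$$\frac{\mu_k'(s)}{\mu_k(s)}=\frac p{\sigma^2}(1+O(k^{-1/2})).\tag{3.15}$$
Since $pt/\sigma^2=\kappa\asymp k$, this range of widths covers all heights in $[-k^{1/3},k^{1/3}]$. Part (i) now follows from (3.4).

*Step 2: good indices.* For now, define $\chi_i$ and $\xi_i$ from $\gamma_i,\gamma_i'$ as in Lemma 3.9, with the common value $\sigma=\sigma(t)$. Given $\mathcal F_k$, each $\xi_i$ has distribution $\nu_\lambda$. Their dependence will be removed in Step 4.

Put $\ell=\log k$. Call $i$ a *candidate* if $|h_i|\le\ell^3$, and *moderate* if $|\chi_i|\le\ell$ and $|\gamma_i'|\le\ell$. In the latter case $|\xi_i|\le4\ell^2$. Call $i$ *good* if it is a moderate candidate and $z_i$ is regular.

For good $i$, Lemma 3.8 applies with $G=O(\sigma^2\ell^2)$. The child $z_i'$ satisfies
$$|z_i'|^2-|z_i|^2=\frac{\sigma^2}p\big(\xi_i+O(k^{-1/4}\ell^2)\big).$$
Hence (3.15) gives, for large $n$,
$$|h(z_i')-h_i-\xi_i|\le\varepsilon.\tag{3.16}$$

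The heights have intensity $\mu e^{-h}dh$ on $h>\log(\mu/p)$. We bound the expected number of indices that satisfy $h_i+\xi_i>y_0$ and are not good. They are of three kinds.

First, the indices that are not moderate contribute at most
$$\int_{\mathbb R}\mu e^{-h}P(h+\xi>y_0,\text{ not moderate})\,dh=\lambda\mu k^{1/10}\hat P(\text{not moderate})\le2\lambda\mu k^{1/10}e^{-\ell^2/2}.\tag{3.17}$$

Second, a moderate index that is not a candidate must have $h_i>\ell^3$. Such indices contribute at most $\mu e^{-\ell^3}P(|\chi|\le\ell)\le\mu\sigma^2\ell^2e^{-\ell^3}$.

Third, consider candidates that are not regular. As $e^{-|\gamma'|^2}$ is uniform on $(0,1)$, we have $E[e^{|\gamma'|^2/2};\mathcal B]\le2P(\mathcal B)^{1/2}$ for every event $\mathcal B$. Regularity does not involve $\gamma_i$. So (3.14) and Lemma 3.7 give
$$P(h_i+\xi_i>y_0,\ z_i\text{ not regular}\mid z_i)=O(\lambda e^{h_i-y_0}k^{-1/4}).$$
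Integrating over $|h_i|\le\ell^3$ gives a contribution $O(\lambda\mu\ell^3k^{-3/20})$.

All three contributions are $o(\lambda\mu)$.

*Step 3: counting.* By (3.14), $\int_{\mathbb R}\mu e^{-h}P(h+\xi>y)\,dh=\lambda\mu e^{-y}$. For $y\ge y_0$, the part $h\le\log(\mu/p)$ of this integral is bounded by (3.17). Therefore
$$E\#\{i:h_i+\xi_i>y\}=\lambda\mu(e^{-y}+o(1))\quad\text{uniformly for }y\ge y_0.$$
Let $\mathcal G$ be the set of good $i$ with $h_i+\xi_i>y_0+\varepsilon$. Since $\varepsilon k^{1/10}\to0$, Step 2 gives
$$E|\mathcal G|=\lambda\mu(k^{1/10}+o(1)).$$

The set $\mathcal G$ is contained in $\{i:h_i+\xi_i>y_0\}$. By (3.16), its $|\mathcal G|$ distinct children belong to the set of eigenvalues of $\mathbf A_{k+1}$ with height above $y_0$. Each of these two larger sets also has expected cardinality $\lambda\mu(k^{1/10}+o(1))$, the second by (i). By Markov's inequality, both inclusions are equalities outside an event of probability $o(\lambda\mu)$. This gives the matching.

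*Step 4: independence.* Let $\mathcal I$ be the set of candidates with $\sigma_i\ge\sigma/2$. It is $\mathcal F_k$-measurable and contains every good index.

The expected number of candidates is at most $\mu e^{\ell^3}=n^{o(1)}$. The two-point correlation function of the eigenvalues is at most the product of the one-point functions, which are rotation invariant. Hence, outside an event of probability $n^{-1/10+o(1)}$, there are at most $n^{1/10}$ candidates, and their eigenvalues are at mutual distances at least $n^{-1/2}$. Assume this.

Let $\mathbf v_i$ be the unit right eigenvector for $z_i$, and let $\mathbf l_i$ be the left eigenvector with $\mathbf l_i^*\mathbf v_i=1$. Then $\|\mathbf l_i\|^2=1+\sigma_i^2$, and
$$\gamma_i=\mathbf v_i^*\mathbf g_k,\qquad \gamma_i'=\boldsymbol\omega_i^*\mathbf g_k,\qquad \boldsymbol\omega_i=(\mathbf l_i-\mathbf v_i)/\sigma_i.$$
The vectors $\mathbf v_i$ and $\boldsymbol\omega_i$ are orthonormal. The matrix $\mathbf I-\mathbf A_k^*\mathbf A_k$ is positive semidefinite, so the Cauchy–Schwarz inequality for its form gives
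$$|1-\bar z_iz_j|\,|\mathbf v_i^*\mathbf v_j|\le\sqrt{t_it_j}.$$
The same bound holds for unit left eigenvectors. Also $\mathbf l_i^*\mathbf v_j=0$ for $i\ne j$, and $|1-\bar z_iz_j|\ge|z_i-z_j|$.

It follows that, for distinct $i,j\in\mathcal I$, all inner products between $\mathbf v_i,\boldsymbol\omega_i$ and $\mathbf v_j,\boldsymbol\omega_j$ are $O(\sigma^{-2}tn^{1/2})=O(kn^{-1/2})$. The conditional covariance matrix of $(\gamma_i,\gamma_i')_{i\in\mathcal I}$ is thus within $O(kn^{-2/5})$ of the identity in Hilbert–Schmidt norm. By Pinsker's inequality, the conditional law of this Gaussian vector is within $O(kn^{-2/5})$ of the standard one in total variation.

We can therefore construct i.i.d. variables with distribution $\nu_\lambda$, independent of $\mathcal F_k$, that agree with the $\xi_i$ on $\mathcal I$ outside an event of probability $n^{-1/10+o(1)}=o(\lambda\mu)$. The expected number of $i\notin\mathcal I$ with $h_i+\xi_i>y_0$ is the same for the new and the old variables, and it is $o(\lambda\mu)$ by Step 2. So the matching also holds for the new variables. ∎

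*Proof of Theorem 2.* (a) Apply Lemma 3.10 with $t=\theta_{k+1}$, so that $\lambda\to0$ and $\lambda\mu\to1$. The lemma allows us to replace $\Pi_{k+1}$ by $\{h_i+\xi_i\}$. Given $\mathcal F_k$, these points are independent.

Put $\bar\nu(y)=P(\xi>y)$. By Lemma 3.9,
$$\bar\nu(y)=\lambda\hat E[e^{-\xi};\xi>y]\le\lambda e^{-y}\hat Ee^{-|\xi-y|/2}\le2\lambda e^{-y-|y|/2}.$$
Fix $x$ and let $q_i=\bar\nu(x-h_i)$. The function $\mu e^{-h}\bar\nu(x-h)$ is $O(e^{-|h|/2})$, and its integral over $\mathbb R$ is $\lambda\mu e^{-x}$. Moreover $\bar\nu(x-h)\to0$ for each $h$. By dominated convergence,
$$E\sum_iq_i\to e^{-x},\qquad E\sum_iq_i^2\to0.$$
The representation of the widths by independent variables gives $\operatorname{Var}(\sum_iq_i)\le E\sum_iq_i^2$. Thus $\sum_iq_i\to e^{-x}$ and $\max_iq_i\to0$ in probability.

By the Poisson limit theorem, the conditional law of $\Pi_{k+1}$ given $\mathcal F_k$ converges in probability to the Poisson law with intensity $e^{-x}dx$. Lemma 3.4 and successive conditioning now show that
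$$(\Pi_k,\dots,\Pi_{k+m})\text{ converges weakly to }m+1\text{ independent copies of }\{\Gamma_i\}.\tag{3.18}$$
This proves (a).

(b) Apply Lemma 3.10 with $t=\theta_k$. Then $\mu=1$ and $\{h_i\}=\Pi_k$, and $\lambda\to\lambda_*$ by (3.5). The lemma allows us to replace $\Pi_{k+1}$ by $\{h_i+\xi_i-\log\lambda\}$, where the $\xi_i$ are independent of $\mathcal F_k$.

For fixed $x$, the expected number of $i$ with $h_i\le-M$ and $h_i+\xi_i-\log\lambda>x$ is at most
$$e^{-x}\hat P(\xi>x+M+\log\lambda).$$
This tends to zero as $M\to\infty$, uniformly for large $n$. The same bound holds in the limiting system. Hence it suffices to move the finitely many points above $-M$, an operation that preserves weak convergence.

Starting from Lemma 3.4 and applying this argument at $k,k+1,\dots,k+m-1$, we obtain the joint convergence of $\Pi_{k+j}$, $0\le j\le m$, to $\{\Gamma_i+W_i(j)-j\log\lambda_*\}_{i\ge1}$. Taking largest points proves (b).

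(c) Consider the eigenvalue of $\mathbf A_k$ of largest modulus, and its variables $\gamma,\gamma'$. This eigenvalue is selected using only $\mathcal F_k$, so $\gamma$ and $\gamma'$ are independent standard complex Gaussians.

By Lemmas 3.3 and 3.7, the expected number of non-regular eigenvalues with $|\log\mu_k(t_j)|\le M$ tends to zero for every $M$. As $X_k$ is tight, our eigenvalue is regular with probability tending to one. Its parameters satisfy $\sigma\to\infty$ in probability and $\sigma^2\le\kappa/\Delta$. So with probability tending to one, Lemma 3.8 gives a child $z'$ with
$$|z'|^2-\rho_k^2=\frac{w\sigma}p\big(-2\operatorname{Re}(\bar\gamma\gamma')+o_p(1)\big).\tag{3.19}$$

By Lemma 3.3, $w$ and $\sigma$ have the same asymptotics throughout any range $|\log\mu_k|\le M$. Hence (3.4) shows that the displacement (3.19) changes $\log\mu_k$ by $O_p(1/\sigma)$, and that $\mu_{k+1}/\mu_k\to1$ in this range. Therefore
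$$X':=-\log\mu_{k+1}(1-|z'|^2)=X_k+o_p(1).$$

Now $X'\le X_{k+1}$, and both variables converge weakly to $\Lambda$. This forces $X_{k+1}-X'\to0$ in probability, and the first assertion follows by iteration.

By Lemma 3.4, the gap between the two largest points of $\Pi_{k+1}$ converges weakly to a positive variable. Since $X'$ is a point of $\Pi_{k+1}$, it follows that $P(|z'|=\rho_{k+1})\to1$. Finally, $-2\operatorname{Re}(\bar\gamma\gamma')$ has density $\frac12e^{-|x|}$, and $w\sigma/p\sim1/(n\sqrt{1-\lambda})$. The second assertion follows from (3.19) and (3.6). ∎

*Proof of Theorem 3.* Under (2.2) use Lemma 3.5, and under (2.4) use Theorem 2(c).

Under (2.3), Lemma 3.10(i) shows that $\rho_{k+1}-\rho_k$ has the sign of $X_{k+1}+\log\lambda_*-X_k+o_p(1)$. Ties have probability zero in the limit. So by Theorem 2(b), the limiting probability is
$$P\big(\max_i(\Gamma_i+\xi_i)>\max_i\Gamma_i\big),$$
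where the $\xi_i$ are i.i.d. with distribution $\nu_{\lambda_*}$.

Consider the points $\Gamma_i+\xi_i$ with $\xi_i>0$, and the points $\Gamma_i$ with $\xi_i<0$. They form two independent Poisson processes with intensities $\alpha_1e^{-x}dx$ and $\alpha_2e^{-x}dx$. With $b=\sqrt{1-\lambda_*}$, (2.5) gives
$$\alpha_1=E[e^\xi;\xi>0]=\frac{1-b^2}2,\qquad \alpha_2=P(\xi<0)=\frac{1+b}2.$$
The event above occurs exactly when the largest point of the union belongs to the first process. Its probability is $\alpha_1/(\alpha_1+\alpha_2)=(1-b)/(2-b)$. ∎

*Proof of Theorem 4.* Put $L=\log n$ and $\mathcal E_k=\{\rho_{k+1}>\rho_k\}$. By Lemma 3.5,
$$\sum_{k<L/(2\log L)}P(\mathcal E_k)\le\frac{C(\log L)^2}{L}\to0.$$
It remains to consider
$$\mathcal K=\Big\{k:\ \frac{L}{2\log L}\le k<\frac L{a_n+x}\Big\}.$$
The preceding asymptotic statements hold along every sequence $k_n\in\mathcal K$, so they hold uniformly on $\mathcal K$.

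Write $\lambda_k=\lambda(\theta_k)$. By (3.5), $\lambda_k\sim e^{-1-L/k}$ uniformly on $\mathcal K$. Hence $\lambda_k\ge L^{-2}/3$, $\lambda_k\to0$ and $\lambda_{k+1}/\lambda_k\to1$, all uniformly. Comparing the sum with an integral gives
$$\sum_{k\in\mathcal K}\lambda_k\sim\frac Le\int_{a_n+x}^\infty\frac{e^{-u}}{u^2}\,du\sim\frac{Le^{-a_n-x}}{e(\log L)^2}=2e^{-x}.\tag{3.20}$$

*Step 1: the conditional probability of an increase.* Let $q_k=P(\mathcal E_k\mid\mathcal F_k)$. Apply Lemma 3.10 with $t=\theta_k$, so that $\{h_i\}=\Pi_k$. Put $b=\sqrt{1-\lambda_k}$ and
$$Y_k=\sum_ie^{-(1+1/b)(X_k-h_i)}.$$
Since $1+1/b\ge2$,
$$Y_k\le(1+e^{-2X_k})\sum_i\min(1,e^{2h_i}).$$
The first factor has bounded moments of every order by Lemma 3.4. So does the second, which is distributed as a sum of independent $[0,1]$-valued variables with total mean at most $2$. Thus all moments of $Y_k$ are uniformly bounded.

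By Lemma 3.4, $P(X_k\le y_0+1)\le\exp(-k^{1/10}/e)=o(\lambda_k)$. So Lemma 3.10 shows that, outside an event of probability $o(\lambda_k)$,
$$\{\max_i(h_i+\xi_i)>X_k+\varepsilon\}\subset\mathcal E_k\subset\{\max_i(h_i+\xi_i)>X_k-\varepsilon\}.$$
By (2.5), uniformly for $y\ge0$,
$$P(\xi>y\pm\varepsilon)=(1+o(1))\frac{\lambda_k}4e^{-(1+1/b)y}.$$
The $\xi_i$ are independent given $\mathcal F_k$. Hence both enclosing events have conditional probability $(1+o(1))\lambda_kY_k/4+O(\lambda_k^2Y_k^2)$. We conclude that
$$E\big|q_k-\tfrac14\lambda_kY_k\big|=o(\lambda_k)\quad\text{uniformly on }\mathcal K.\tag{3.21}$$

*Step 2: averaging.* Fix $m$. We have $E\sum_{h_i<-M}e^{2h_i}\le e^{-M}$. Together with (3.18), this shows that $(Y_k,\dots,Y_{k+m-1})$ converges weakly to $m$ independent copies of
$$Y=\sum_{i\ge1}(V_1/V_i)^2,$$
where $V_1<V_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$. Conditioning on $V_1$ gives $EY=1+EV_1=2$. By the moment bounds,
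$$\limsup_{n\to\infty}\ \max_{k\in\mathcal K}E\Big|\frac1m\sum_{j=0}^{m-1}Y_{k+j}-2\Big|\le\frac C{\sqrt m}.$$
Split $\mathcal K$ into blocks of length $m$. The weights $\lambda_k$ are asymptotically constant on each block, and an incomplete last block contributes $o(1)$. Letting $n\to\infty$ and then $m\to\infty$, we get from (3.20) that
$$E\Big|\sum_{k\in\mathcal K}\lambda_k(Y_k-2)\Big|\to0.$$

Combining this with (3.20) and (3.21), we find that $\sum_{k\in\mathcal K}q_k\to e^{-x}$ in probability. Also
$$\max_{k\in\mathcal K}q_k\le\sum_{k\in\mathcal K}\big|q_k-\tfrac14\lambda_kY_k\big|+\Big(\sum_{k\in\mathcal K}\lambda_k^2Y_k^2\Big)^{1/2}\to0$$
in probability. Lemma 3.1 now gives the Poisson limit.

For large $n$, the inequality $L/K_n-a_n\le x$ holds exactly when there is no increase with $k<L/(a_n+x)$. Its probability therefore tends to $\exp(-e^{-x})$. ∎
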